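\documentclass[10pt,letterpaper]{article}
\usepackage{amsmath,amssymb}

\newcommand{\tran}{^{\top}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\Xf}{\mathbb{X}_f}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\Acl}{A_{\mathrm{cl}}}
\newcommand{\Wb}{\overline{W}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\fin}{\hfill$\blacksquare$}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\newenvironment{proof}{\par\noindent\textbf{Proof.} }{\hfill$\square$\par\medskip}

\begin{document}
\title{Scenario Model Predictive Control with a Constant Unknown Parameter:
Closed-Loop Guarantees and Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
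\maketitle

\noindent\textbf{Abstract --
We study scenario model predictive control for linear systems with a constant
random parameter, i.i.d.\ disturbances, convex soft constraints and a robustly
invariant terminal set. In closed loop the state is correlated with the
parameter. We show that, as a result, the scheme of Calafiore and Fagiano can
violate the constraints with probability one, however many scenarios it draws.
We then give a scheme, which may replan at every step up to a chosen deadline,
whose guarantee holds for the controlled plant and jointly in time. With
confidence $1-\beta$, on one event of probability at least $p$, the constraints
hold throughout the transient and the terminal condition is met in bounded time,
both up to the reported slack. If the worst-case optimal value is bounded on a
ball, then at each replanning step in the concentric ball of one third the
radius, the remaining cost of the transient exceeds that value by at most a
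fraction $\eta$ of the bound. For fixed state dimension $n$, input dimension and
horizon, this takes $O((\eta^{-n/2}+\ln\beta^{-1})/(1-p))$ scenarios, whatever
the deadline. For small $\eta$, $\beta$ and $1-p$, we prove a matching lower
bound for all controllers that access the uncertainty only through scenarios
and state measurements.}

\section{Introduction}\label{S:intro}
A Model Predictive Control (MPC) law repeatedly solves a finite-horizon optimal
control problem (FHOCP) from the measured state. When the model is uncertain,
the worst-case FHOCP is tractable only for special uncertainty structures.
Scenario methods impose the constraints on $M$ sampled instances instead, and
use the theory of random convex programs \cite{CaGa08,Cala10} to bound the risk.
Calafiore and Fagiano \cite{CF13} built on this idea a receding-horizon scheme,
called MPCS, for time-invariant plants that depend arbitrarily on a random
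parameter $\theta$. Their main result \cite[Theorem~4.1]{CF13} has two parts.
At each step, taken separately, the softened constraints hold with probability
at least $p$. Moreover, either the state approaches the terminal set
asymptotically, or it meets the softened terminal condition at some finite time
with probability at least $p$.

The proof tests each plan against a new, independent draw of $\theta$. The
plant, however, keeps the parameter that produced the measured state, and the
plan is a function of that state. The later results known to us avoid this
dependence in various ways. In \cite{SFFM14,LDTA17} the uncertainty is
independent over time. In \cite{AICZ23} the parameter is treated in the worst
case. Constant sampled models are used in \cite{MiLy22}, with a certificate for
a single FHOCP. Safety over a whole mission is studied in \cite{WaGr21} and, for
known system matrices, in \cite{Cala26}. The methods of \cite{MaGL14,MMLAD22}
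certify many decisions at once through a set of prescribed shape, whose
conservatism depends on that shape. Finally, a given controller can be validated
by simulation \cite{KaAL21}, but validation does not promise a good outcome in
advance.

In this paper we prove a guarantee for the plant that is in the loop, and we
determine how many scenarios it takes. Theorem~\ref{T:main} holds under the
assumptions of \cite{CF13}. It replaces the separate statements at each step by
one event for the whole transient. It replaces the convergence alternative by an
explicit arrival time, and it bounds the cost actually incurred. If the
worst-case value function is bounded on a ball, replanning in a smaller ball is
within a relative tolerance $\eta$ of worst-case MPC, with a sample size
proportional to $\eta^{-n/2}$. This is more than \cite{CF13} uses, and it is
exponential in the state dimension $n$. Section~\ref{S:examples} shows that the
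increase is necessary: MPCS can fail with probability one, and no sample-based
controller achieves a smaller exponent. We know of no earlier upper or lower
bound of this kind.

Several ingredients are borrowed. Convex hulls of scenario solutions, including
projections of fixed points on the scenario feasible set, are due to Grammatico
et al.\ \cite{GZMGL16}. They bound the risk of each point of the hull, whereas
we need the probability that all points are valid together. Convex interpolation
of stored plans is standard in approximate explicit MPC \cite{BeFi06}. Counting
a complete mission as one sample appears in \cite{Cala26}. Our choice of stored
states adapts the polytope approximation of Dudley \cite{Dudl74} and Bronshtein
and Ivanov \cite{BrIv75}, through Minty's parameterization \cite{Mint62}. The
lower bound embeds in a control system the rare-point argument of \cite{EHKV89}.

\section{Problem formulation}\label{S:problem}
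The plant is
\begin{equation}\label{E:model}
x_{t+1}=A(\theta)x_t+B(\theta)u_t+B_\gamma(\theta)\gamma_t,
\end{equation}
with measured state $x_t\in\bR^n$, input $u_t\in\bR^m$ and a given initial state
$x_0$. Neither $\theta\in\Theta$ nor $\gamma_t\in\Gamma$ is measured. We write
$|\cdot|$ for the Euclidean norm and $a_+=\max(a,0)$. For a vector $f$ and a
scalar $q$, $f\preceq q$ means that every entry of $f$ is at most $q$.

\begin{assumption}\label{A:unc}(Uncertainty)
The parameter $\theta$ is drawn once. The sequence $(\gamma_t)$ is i.i.d.\ and
independent of $\theta$. The law of
$\delta=(\theta,\gamma_0,\gamma_1,\ldots)$ on
$\Delta=\Theta\times\Gamma^\infty$ is denoted by $\prob$.\fin
\end{assumption}

\begin{assumption}\label{A:con}(Constraints)
The constraints are $f_X(x,\theta)\preceq0$ and $f_U(u,\theta)\preceq0$. For each
$\theta$, the entries of $f_X$ and $f_U$ are real-valued convex functions.\fin
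\end{assumption}

\begin{assumption}\label{A:term}(Terminal ingredients)
A gain $K_f$ and a nonempty set $\Xf=\{x:f_{X_f}(x)\preceq0\}$ are given, where
$f_{X_f}$ has real-valued convex entries. Let
$\Acl(\theta)=A(\theta)+B(\theta)K_f$. For all $x\in\Xf$, $\theta\in\Theta$ and
$\gamma\in\Gamma$, we have $\Acl(\theta)x+B_\gamma(\theta)\gamma\in\Xf$,
$f_X(x,\theta)\preceq0$ and $f_U(K_fx,\theta)\preceq0$.\fin
\end{assumption}

These assumptions are contained in those of \cite{CF13}. As there, and as in
\cite{CaGa08}, measurability of the events considered is taken for granted. We
set $u_t=K_fx_t+v_t$ and design the correction $v_t$. If $x_0\in\Xf$, zero
correction solves the problem, so we suppose $x_0\notin\Xf$. The stage cost is
\[
\ell(x,v)=\dist(x,\Xf)+v\tran\Lambda v,\qquad \Lambda=\Lambda\tran\succ0,
\]
where the distance is taken in an arbitrary norm $\|\cdot\|$.

\section{A scenario-based library of finite-horizon plans}\label{S:library}
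Fix a horizon $N\geq1$ and a penalty $\alpha>0$. Given a state $x$, corrections
$\calV=(v_0,\ldots,v_{N-1})$ and $\delta\in\Delta$, let $\hat x_j,\hat u_j$ be the
states and inputs of \eqref{E:model} starting from $\hat x_0=x$. Define
\[
J(x,\calV,\delta)=\sum_{j=0}^{N-1}\ell(\hat x_j,v_j),\qquad
|\calV|_\Lambda^2=\sum_{j=0}^{N-1}v_j\tran\Lambda v_j .
\]
Let $g(x,\calV,\delta)$ be the largest of $0$ and the entries of
\begin{equation}\label{E:entries}
f_X(\hat x_{j+1},\theta),\quad f_U(\hat u_j,\theta)\quad(0\leq j<N),
\qquad f_{X_f}(\hat x_N).
\end{equation}
The predictions are affine in $(x,\calV)$, so $J-|\calV|^2_\Lambda$ and $g$ are
jointly convex in $(x,\calV)$.

A \emph{plan} is a triple $s=(\calV,z,q)$, and its \emph{value} is
$c\tran s=z+\alpha q$. The plan is \emph{valid at $x$ for $\delta$} if
\begin{equation}\label{E:valid}
J(x,\calV,\delta)\leq z,\qquad g(x,\calV,\delta)\leq q .
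\end{equation}
For each $\delta$, the pairs $(x,s)$ satisfying \eqref{E:valid} form a closed
convex set. Our benchmark is the value of the worst-case FHOCP,
\[
W(x)=\inf\{c\tran s:\ s\text{ is valid at $x$ for every }\delta\in\Delta\}
\in[0,\infty].
\]

Let $S^t\delta=(\theta,\gamma_t,\gamma_{t+1},\ldots)$ be the uncertainty seen from
time $t$. Fix a deadline $T\geq0$ for replanning. Draw a multisample
$\omega=(\delta^{(1)},\ldots,\delta^{(M)})$ from $\prob^M$, independently of the
plant. The scenario FHOCP is
\begin{equation}\label{E:FHOCP}
\begin{split}
W_\omega(x)=\min\{c\tran s:\ &s\text{ is valid at $x$ for }S^t\delta^{(i)},\\
&0\leq t\leq T,\ 1\leq i\leq M\}.
\end{split}
\end{equation}
For $T=0$ this is the FHOCP of \cite{CF13}, with the state constraint imposed
also at step $N$. Let $J_\omega,g_\omega$ be the maxima of $J,g$ over the
instances in \eqref{E:FHOCP}. Eliminating $z$ and $q$ leaves the minimization of
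$J_\omega+\alpha g_\omega$, which is strongly convex in $\calV$. Hence
\eqref{E:FHOCP} has a unique solution $s^*(x)=(\calV^*(x),z^*(x),q^*(x))$. The
function $W_\omega$ is finite and convex on $\bR^n$, and $0\leq W_\omega\leq W$.

We store the solution at finitely many \emph{anchors}. Before drawing $\omega$,
choose $\rho>0$ and $L\geq0$ \emph{seeds} $y^1,\ldots,y^L\in\bR^n$. Put
\begin{equation}\label{E:anchors}
\xi^0=x_0,\qquad
\xi^k=\arg\min_\xi\Big\{W_\omega(\xi)+\frac\rho2|\xi-y^k|^2\Big\}
\quad(1\leq k\leq L),
\end{equation}
and $s^k=(\calV^k,z^k,q^k)=s^*(\xi^k)$. For $k\geq1$, the pair $(\xi^k,s^k)$ is
obtained from one convex program, namely \eqref{E:FHOCP} with a free, penalized
initial state. The \emph{library} is the polytope
\[
\calH(\omega)=\operatorname{conv}\{(\xi^k,s^k):0\leq k\leq L\}.
\]

\subsection{Reliability and accuracy of the library}
We use the following result, in which
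$\Phi(p,d,M)=\sum_{j=0}^{d-1}\binom Mj(1-p)^jp^{M-j}$.

\begin{theorem}\label{T:CG}(Campi and Garatti \cite[Theorem~1]{CaGa08})
Let $Z$ and $Z_\delta$, $\delta\in\Delta$, be closed convex subsets of $\bR^d$.
Suppose that the intersection of $Z$ with any finite family of sets $Z_\delta$
has nonempty interior, and that a given linear function has a unique minimizer on
each such intersection. Let $w^*(\omega)$ be the minimizer for $M\geq d$
independent samples. Then, for $p\in(0,1)$,
\[
\prob^M\big\{\omega:\ \prob\{\delta:w^*(\omega)\in Z_\delta\}<p\big\}
\leq\Phi(p,d,M).
\]
\fin
\end{theorem}

Given $p,\beta\in(0,1)$, we choose $M\geq d$ such that
\begin{equation}\label{E:M}
\Phi(p,d,M)\leq\beta,\qquad d=(L+1)(mN+2)+Ln .
\end{equation}
It suffices that $M\geq\frac{2}{1-p}(d+\ln\beta^{-1})$, see
\cite[Corollary~5.1]{Cala10}. Define
\[
G(\omega)=\{\delta:\ s\text{ is valid at $x$ for }S^t\delta,
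\text{ for all }(x,s)\in\calH(\omega),\ 0\leq t\leq T\}.
\]
The quantifiers over states, plans and times are inside this event. On
$G(\omega)$, all three may therefore depend on $\delta$.

\begin{proposition}\label{P:rel}(Simultaneous validity)
Under Assumptions \ref{A:unc}--\ref{A:term} and \eqref{E:M},
$\prob^M\{\omega:\prob(G(\omega))\geq p\}\geq1-\beta$.\fin
\end{proposition}

\begin{proof}
We stack the $L+1$ programs. Set $y^0=\xi^0=x_0$ and
$P_k=\frac\rho2|\xi^k-y^k|^2$. Take as variables $(\calV^k,\bar z^k,q^k)$ for
$0\leq k\leq L$ and $\xi^k$ for $1\leq k\leq L$, which makes $d$ scalars. The
objective is $\sum_k(\bar z^k+\alpha q^k)$. Let $Z$ be given by $q^k\geq0$ and
$\bar z^k\geq|\calV^k|_\Lambda^2+P_k$ for all $k$. Let $Z_\delta$ be given by
\[
J(\xi^k,\calV^k,S^t\delta)+P_k\leq\bar z^k,\qquad
g(\xi^k,\calV^k,S^t\delta)\leq q^k
\]
for all $k$ and $0\leq t\leq T$. These sets are closed and convex, and
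$Z_\delta\subseteq Z$.

Consider any finite family of $\delta$'s, possibly empty. Large values of
$\bar z^k,q^k$ give an interior point. Eliminating $\bar z^k,q^k$ leaves a finite,
strongly convex function of the other variables. So the minimizer exists and is
unique, and Theorem~\ref{T:CG} applies.

For the multisample $\omega$ the program separates over $k$. Its solution is
\eqref{E:anchors}, with $\bar z^k=z^k+P_k$. This solution lies in $Z_\delta$
exactly when every $s^k$ is valid at $\xi^k$ for all $S^t\delta$, $t\leq T$. By
convexity of \eqref{E:valid}, that is equivalent to $\delta\in G(\omega)$.
\end{proof}

We next choose the seeds so that little is lost by using only library plans. Let
$D=\{x:|x-\bar x|\leq R\}$, with $R>0$, and suppose that a number
$\Wb\in(0,\infty)$ is known such that
\begin{equation}\label{E:Wbar}
W(x)\leq\Wb\quad\text{whenever }|x-\bar x|\leq3R .
\end{equation}
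Such a number exists, for example, if $\Gamma$ and the system matrices are bounded
and $f_X,f_U$ are bounded on bounded sets uniformly in $\theta$: take $\calV=0$.
For $\eta\in(0,1/4]$, the \emph{$\eta$-design} uses
\[
\rho=\Wb/R^2,\qquad h=2R\sqrt\eta\leq R,
\]
and takes as seeds a maximal set of points at mutual distance at least $h$ in the
ball of radius $2R+h$ about $\bar x$. Every point of that ball is within $h$ of a
seed. The open balls of radius $h/2$ about the seeds are disjoint, so a volume
comparison gives
\begin{equation}\label{E:L}
L\leq(3+4R/h)^n=(3+2/\sqrt\eta)^n .
\end{equation}

\begin{proposition}\label{P:acc}(Accuracy)
Assume \eqref{E:Wbar} and use the $\eta$-design. For every $\omega$ and every
$x\in D$, there is a plan $s$ with $(x,s)\in\calH(\omega)$ and
\[
c\tran s\leq W_\omega(x)+\eta\Wb .
\]
The pair $(x,s)$ is a convex combination of pairs $(\xi^k,s^k)$ with
$|\xi^k-x|\leq2h$.\fin
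\end{proposition}

\begin{proof}
Write $F=W_\omega$ and $I=\{k:|\xi^k-x|\leq2h\}$. We claim that for every
$b\in\bR^n$ there is $k\in I$ with
\begin{equation}\label{E:claim}
F(\xi^k)-b\tran(\xi^k-x)\leq F(x)+\rho h^2/4 .
\end{equation}
Let $x'$ minimize $F(\xi)-b\tran\xi$ over $|\xi-x|\leq h$. The optimality
conditions give
\[
b=a+\mu(x'-x),\qquad a\in\partial F(x'),\quad\mu\geq0,
\]
with $\mu=0$ unless $|x'-x|=h$. Since $|x'-\bar x|\leq2R$, we have
$0\leq F\leq\Wb$ on the ball of radius $R$ about $x'$. Hence $|a|\leq\Wb/R$, that
is, $|a|/\rho\leq R$. The point $x'+a/\rho$ is then within $2R+h$ of $\bar x$, and
so within $h$ of some seed $y^k$.

By \eqref{E:anchors}, $a^k=\rho(y^k-\xi^k)$ belongs to $\partial F(\xi^k)$. Put
$e=\xi^k-x'$ and $e'=(a^k-a)/\rho$. Then $|e+e'|=|y^k-x'-a/\rho|\leq h$, and
$e\tran e'\geq0$ by monotonicity of $\partial F$. It follows that $|e|\leq h$, so
$k\in I$, and that $e\tran e'\leq|e+e'|^2/4\leq h^2/4$. The subgradient
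inequalities at $\xi^k$ and at $x'$ give
\[
F(\xi^k)\leq F(x')+a\tran e+\rho\,e\tran e'
\leq F(x)+a\tran(\xi^k-x)+\rho h^2/4 .
\]
Moreover,
\[
(b-a)\tran(\xi^k-x)=\mu\big(|x'-x|^2+(x'-x)\tran e\big)\geq0,
\]
because either $\mu=0$ or $|x'-x|=h\geq|e|$. This proves \eqref{E:claim}.

Now consider the linear program of minimizing $\sum_{k\in I}\lambda_kF(\xi^k)$
over probability vectors $\lambda$ with $\sum_{k\in I}\lambda_k\xi^k=x$. Its dual
is
\[
\sup_b\ \min_{k\in I}\ \{F(\xi^k)-b\tran(\xi^k-x)\}.
\]
The dual is feasible, and by \eqref{E:claim} its value is at most
$F(x)+\rho h^2/4=F(x)+\eta\Wb$. By linear programming duality, the primal is
feasible and attains the same value. Since $F(\xi^k)=c\tran s^k$, an optimal
$\lambda$ gives the plan $s=\sum_k\lambda_ks^k$.
\end{proof}

\begin{remark}(Role of the free initial state)
The function $W_\omega$ is in general nonsmooth, and interpolation on a fixed grid
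of step $h$ can have an error of order $h$. The anchors \eqref{E:anchors} adapt to
$W_\omega$ and achieve order $h^2$. They depend on the scenarios, but they are
decision variables of a convex program, so this dependence adds only the term $Ln$
to $d$.\fin
\end{remark}

\section{MPC scheme based on the scenario library}\label{S:MPC}
The controller holds a running plan $s_t=(\calV_t,z_t,q_t)$, where
$\calV_t=(v_{0|t},\ldots,v_{N-1|t})$, and applies $v_t=v_{0|t}$. The variable
$\tau$ records the last time at which a library plan was adopted. As in
\cite{CF13}, the shifted previous plan serves as a fallback.

\begin{algorithm}\label{Alg}(Library MPC)\\
\textbf{(Initialization)} Choose $p,\beta,T,\rho$, the seeds, and $M$ as in
\eqref{E:M}. Draw $\omega$ and compute the pairs $(\xi^k,s^k)$. Set $t=\tau=0$ and
$s_0=s^0$, and apply $u_0=K_fx_0+v_{0|0}$.\\
\textbf{1)} Increase $t$ by one and measure $x_t$. If $x_t\in\Xf$ or $t=\tau+N$,
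set $t_f=t$, leave the loop, and use $u=K_fx$ from time $t_f$ on.\\
\textbf{2)} Form the shifted plan
\[
\tilde s_t=\big((v_{1|t-1},\ldots,v_{N-1|t-1},0),\
z_{t-1}-\ell(x_{t-1},v_{t-1}),\ q_{t-1}\big).
\]
\textbf{3)} If $t\leq T$, solve the linear program
$\min\{c\tran s:(x_t,s)\in\calH(\omega)\}$.\\
\textbf{3.a)} If it has a solution $s$ with $c\tran s<c\tran\tilde s_t$, set
$s_t=s$ and $\tau=t$.\\
\textbf{3.b)} In every other case, including $t>T$, set $s_t=\tilde s_t$.\\
\textbf{4)} Apply $u_t=K_fx_t+v_{0|t}$ and return to 1).\fin
\end{algorithm}

In the next theorem, $\delta$ is the uncertainty of the plant being controlled.

\begin{theorem}\label{T:main}(Closed-loop guarantees)
Let Assumptions \ref{A:unc}--\ref{A:term} and \eqref{E:M} hold, and apply
Algorithm~\ref{Alg} to \eqref{E:model}. Then $t_f\leq T+N$ in every run. With
probability at least $1-\beta$ over $\omega$, we have $\prob(G(\omega))\geq p$.
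For every $\delta\in G(\omega)$, statements (a)--(d) hold together.\\
\textbf{(a)} For all $0\leq t<t_f$, $f_X(x_{t+1},\theta)\preceq q_t$ and
$f_U(u_t,\theta)\preceq q_t$.\\
\textbf{(b)} $f_{X_f}(x_{t_f})\preceq q_{t_f-1}$. If $x_{t_f}\in\Xf$, in particular
if $q_{t_f-1}=0$, then for all $t\geq t_f$ the state is in $\Xf$, the constraints
hold without slack, and the stage cost is zero.\\
\textbf{(c)} $c\tran s_0\leq W(x_0)$ and, for all $0\leq t\leq t'<t_f$,
\[
\sum_{i=t}^{t'}\ell(x_i,v_i)+\alpha q_{t'}\leq c\tran s_t .
\]
\textbf{(d)} If \eqref{E:Wbar} holds and the $\eta$-design is used, then
\[
c\tran s_t\leq W(x_t)+\eta\Wb
\quad\text{for all $t<t_f$ with $t\leq T$ and $x_t\in D$.}
\]
In this case, condition \eqref{E:M} is met, for every $T$, by any
\begin{equation}\label{E:Mexp}
M\geq\frac{2}{1-p}\Big[(mN+n+2)\big(1+(3+2/\sqrt\eta)^n\big)+\ln\beta^{-1}\Big].
\end{equation}
The last statement holds for every $\omega$ and every $\delta\in\Delta$.\\
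\textbf{(e)} For $t\geq t_f$,
$\dist(x_t,\Xf)\leq\|\Acl(\theta)^{t-t_f}\|\dist(x_{t_f},\Xf)$. Hence the state
converges to $\Xf$ geometrically whenever $\Acl(\theta)$ is Schur stable.\fin
\end{theorem}

\begin{proof}
\textbf{Preliminaries.} Since $\tau\leq T$ throughout, step 1) gives
$t_f\leq T+N$. The probability statement is Proposition~\ref{P:rel}. The rest of
the argument is deterministic.

Fix $\delta\in G(\omega)$ and $t<t_f$, and let $\tau\leq t$ be the last adoption
time. Then $t-\tau\leq N-1$, $\tau\leq T$ and $(x_\tau,s_\tau)\in\calH(\omega)$.
Thus $s_\tau$ is valid at $x_\tau$ for $S^\tau\delta$. From time $\tau$ to time $t$
the controller applies the successive entries of $\calV_\tau$. The states
$x_\tau,\ldots,x_{t+1}$ and the inputs $u_\tau,\ldots,u_t$ therefore coincide with
the predictions for $(x_\tau,\calV_\tau,S^\tau\delta)$. Also,
\begin{equation}\label{E:book}
q_t=q_\tau,\qquad z_t=z_\tau-\sum_{i=\tau}^{t-1}\ell(x_i,v_i).
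\end{equation}

\noindent\textbf{Proof of statement (a).} The entries in question are among those
that define $g(x_\tau,\calV_\tau,S^\tau\delta)$, which is at most $q_\tau=q_t$.

\noindent\textbf{Proof of statement (b).} Take $t=t_f-1$ above. If $t_f=\tau+N$,
the entries of $f_{X_f}(x_{t_f})$ are bounded by $q_t$ in the same way. Otherwise
$x_{t_f}\in\Xf$, and they are at most $0\leq q_t$. The second assertion follows
from Assumption~\ref{A:term}, since $v_t=0$ for $t\geq t_f$.

\noindent\textbf{Proof of statement (c).} We have
$c\tran s_0=W_\omega(x_0)\leq W(x_0)$. Validity of $s_\tau$ and $\ell\geq0$ give
$\sum_{i=\tau}^t\ell(x_i,v_i)\leq z_\tau$. By \eqref{E:book},
$\ell(x_t,v_t)\leq z_t$ for every $t<t_f$. Steps 2) and 3) give
\[
c\tran s_{i+1}\leq c\tran\tilde s_{i+1}=c\tran s_i-\ell(x_i,v_i),\qquad i+1<t_f .
\]
Sum this over $t\leq i<t'$, and use
$c\tran s_{t'}\geq\ell(x_{t'},v_{t'})+\alpha q_{t'}$.

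\noindent\textbf{Proof of statement (d).} The case $t=0$ is in (c). For $t\geq1$,
Proposition~\ref{P:acc} shows that the program in step 3) is feasible, with value
at most $W_\omega(x_t)+\eta\Wb\leq W(x_t)+\eta\Wb$. In both 3.a) and 3.b),
$c\tran s_t$ is at most that value. The bound \eqref{E:Mexp} follows from
\eqref{E:L} and $d\leq(L+1)(mN+n+2)$.

\noindent\textbf{Proof of statement (e).} Start a second trajectory $x'_t$ at time
$t_f$ from a point of $\Xf$ nearest to $x_{t_f}$, with the same $\delta$ and the law
$u=K_fx'$. It stays in $\Xf$, and
$x_t-x'_t=\Acl(\theta)^{t-t_f}(x_{t_f}-x'_{t_f})$.
\end{proof}

\begin{remark}(Hard constraints)
Add the constraint $q\leq q_{t-1}$ to the program in step 3). The proofs of
(a)--(c) and (e) are unchanged. If $q_0=0$, then on $G(\omega)$ the original
constraints hold on $u_t$ and $x_{t+1}$ for all $t\geq0$, and $x_t\in\Xf$ for all
$t\geq T+N$.

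Under a Slater condition, $q_0=0$ and (d) also remains true. Suppose that at $x_0$,
and at each point of the ball in \eqref{E:Wbar}, some $\calV$ has $J\leq\Wb$ and all
entries of \eqref{E:entries} at most $-\kappa<0$, for every $\delta$. Let
$\alpha>\Wb/\kappa$. If $q^*>0$ at such a point, mixing $\calV^*$ with this $\calV$,
with weight $q^*/(q^*+\kappa)$ on the latter, removes the slack. It raises $z$ by at
most $q^*\Wb/\kappa<\alpha q^*$, contrary to optimality. So $s^0$ and the plan of
Proposition~\ref{P:acc} have zero slack.\fin
\end{remark}

\begin{remark}(Scope and computational effort)
The deadline does not affect $M$, but each offline program contains $M(T+1)$
predicted trajectories. Online, one solves a linear program with $L+1$ nonnegative
variables and $n+1$ equations. For $L=0$, \eqref{E:M} is the sample size of
\cite{CF13}, and the library contains only the initial plan. If the final slack is
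positive and $x_{t_f}\notin\Xf$, then (e) is our only statement about later times,
because Assumption~\ref{A:term} says nothing outside $\Xf$.\fin
\end{remark}

One may prefer to solve the FHOCP online at the measured state, as MPCS does. The
library then yields a guarantee with an additional margin, and it does not have to
be computed.

\begin{corollary}\label{C:online}(Online solution of the FHOCP)
Let Assumptions \ref{A:unc}--\ref{A:term}, \eqref{E:Wbar} and \eqref{E:Mexp} hold,
with $\eta\in(0,1/4]$. Suppose that $g(x,\cdot,\delta)$ is $C$-Lipschitz for
$|\cdot|_\Lambda$, for all $x\in D$ and $\delta\in\Delta$. Then, with confidence
$1-\beta$, the following holds with probability at least $p$ over $\delta$: for all
$x\in D$ and $0\leq t\leq T$,
\[
g(x,\calV^*(x),S^t\delta)\leq q^*(x)+2C(\eta\Wb)^{1/2}+\eta\Wb/\alpha .
\]
\fin
\end{corollary}

\begin{proof}
Use the $\eta$-design and take $\delta\in G(\omega)$. For $x\in D$, let
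$(\calV,z,q)$ be the plan of Proposition~\ref{P:acc}. By convexity it is feasible in
\eqref{E:FHOCP}. Put $\Psi=J_\omega(x,\cdot)+\alpha g_\omega(x,\cdot)$. Since
$\Psi-|\cdot|_\Lambda^2$ is convex and $\calV^*=\calV^*(x)$ minimizes $\Psi$,
\[
W_\omega(x)+|\calV-\calV^*|_\Lambda^2\leq\Psi(\calV)\leq z+\alpha q
\leq W_\omega(x)+\eta\Wb .
\]
Thus $|\calV-\calV^*|_\Lambda\leq(\eta\Wb)^{1/2}$ and
$z+\alpha q\leq\Psi(\calV)+\eta\Wb$. As $z\geq J_\omega(x,\calV)$, we get
\[
q\leq g_\omega(x,\calV)+\eta\Wb/\alpha\leq q^*(x)+C(\eta\Wb)^{1/2}+\eta\Wb/\alpha .
\]
Finally, $g(x,\calV,S^t\delta)\leq q$ gives
$g(x,\calV^*,S^t\delta)\leq q+C(\eta\Wb)^{1/2}$.
\end{proof}

\section{Two examples}\label{S:examples}
In both examples $m=1$, $K_f=0$, distances are Euclidean, and the constraints do not
depend on $\theta$. Both satisfy all the assumptions of \cite{CF13}.

\subsection{Failure of the stepwise guarantee}
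At each time, MPCS solves its FHOCP with $M$ new scenarios. It adopts the solution if
$z^*_t\leq z_{t-1}-\varepsilon\dist(x_{t-1},\Xf)$, where $\varepsilon\in(0,1]$ is a
design parameter.

Let $\theta$ be uniform on the unit sphere of $\bR^\nu$, $\nu\geq2$. The state is
$x=(a,y,w)\in\bR\times\bR^\nu\times\bR$, there is no disturbance, and
\[
a_{t+1}=0,\qquad y_{t+1}=a_t\theta,\qquad w_{t+1}=\theta\tran y_t+u_t .
\]
Take $f_X=w-\frac12$, $f_U=|u|-1$ and
$f_{X_f}=(|a|-\frac12,\ |y|-\frac12,\ w-\frac12,\ -2-w)$. The matrix $A(\theta)$ is
nilpotent and Assumption~\ref{A:term} holds. Let $x_0=(1,0,0)$, $\Lambda=1$,
$\alpha\geq2$ and $N\geq2$.

\begin{proposition}\label{P:fail}(Almost sure violation)
For every $M\geq1$ and $\varepsilon\in(0,1]$, MPCS reports $q_0=q_1=0$, and its
initial plan satisfies the constraints for every $\theta$. Nevertheless, in closed
loop $f_X(x_2)>0$ with probability one.\fin
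\end{proposition}

\begin{proof}
At time $0$, scenario $i$ predicts $\hat x_1=(0,\theta^{(i)},v_0)$ and
$\hat x_2=(0,0,1+v_1)$. Both $x_0$ and $\hat x_1$ are at distance at least $\frac12$
from $\Xf$. The objective is therefore at least
$1+|\calV|^2+\alpha(\frac12+v_1)_+\geq\frac54$. This value is attained exactly at
$\calV=(0,-\frac12,0,\ldots,0)$, which is feasible for every $\theta$. So
$z_0=\frac54$, $q_0=0$ and $x_1=(0,\theta,0)$.

At time $1$, let $\psi=\max_i\theta\tran\theta^{(i)}-\frac12$, the maximum being over
the new scenarios. Almost surely $\psi<\frac12$. The objective is at least
$\frac12+|\calV|^2+\alpha(\psi+v_0)_+\geq\frac12+\psi_+^2$. This value is attained
exactly at $\calV=(-\psi_+,0,\ldots,0)$, with zero slack. Since
$z_1^*\leq\frac34\leq z_0-\varepsilon/2$, the solution is adopted. The plant then has
$w_2=1-\psi_+>\frac12$.
\end{proof}

The violation need not be small. For fixed $M$, the probability that $\psi\leq0$
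tends to one as $\nu\to\infty$, and then $f_X(x_2)=\frac12$. Thus
\cite[Theorem~4.1(a)]{CF13} does not hold for the plant in the loop when $\theta$ is
constant.

\subsection{A lower bound on the number of scenarios}
A \emph{sample-based controller} knows $x_0$, the constraints, the terminal
ingredients, the cost, $D$ and $\Wb$. It receives $M$ independent scenarios,
including their system matrices, and it measures the state. It may randomize, and it
may know a family of instances to which the true one belongs. It has no other
information on $\Theta$ or $\prob$. Consider the requirement
\begin{equation}\label{E:req}
\begin{gathered}
v_t\tran\Lambda v_t+\alpha f_X(x_{t+1})_+\leq W(x_t)+\eta\Wb\\
\text{for $t=0$ and, if $x_1\in D$, for $t=1$,}
\end{gathered}
\end{equation}
where $f_X$ is scalar. For $N\geq2$ and $T\geq1$, Algorithm~\ref{Alg} with the
$\eta$-design is a sample-based controller that satisfies \eqref{E:req} on
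$G(\omega)$. This follows from (a), (c) and (d) when $t<t_f$. If $t=t_f=1$, then
$x_1\in\Xf$ and the left side is zero.

\begin{theorem}\label{T:lower}(Necessary sample size)
Let $n\geq1$, $N\geq2$, $0<\eta\leq160^{-2}$, $31/32\leq p<1$ and $0<\beta<1/32$.
There is a finite family of instances with state dimension $n$, which satisfy
Assumptions \ref{A:unc}--\ref{A:term} and \eqref{E:Wbar} and differ only in $\Theta$
and the law of $\theta$, with the following property. If a sample-based controller
satisfies \eqref{E:req} on each instance with probability at least $p$ and confidence
$1-\beta$, then
\[
M\geq\frac1{1-p}\max\left\{\frac{(6400\,\eta)^{-n/2}}{128},\
\frac1{10}\ln\frac1{2\beta}\right\}.
\]
\fin
\end{theorem}

\begin{proof}
\textbf{The plants.} Put
\[
r=40\sqrt\eta\leq\tfrac14,\qquad\sigma=r^2/2=800\eta\leq\tfrac1{32},\qquad R=400/r .
\]
Let $\zeta_0,\ldots,\zeta_H$ be a maximal set of points at mutual distance at least
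$r$ in the ball $|\zeta|\leq\frac12$ of $\bR^n$. The balls of radius $r$ about them
cover that ball. Hence $H+1\geq(2r)^{-n}\geq2$, and
\begin{equation}\label{E:H}
H\geq\tfrac12(6400\,\eta)^{-n/2}.
\end{equation}
Let $e$ be the first coordinate vector and $\Pi=I-ee\tran$. Set $\bar x=-2Re$,
$y(x)=(x-\bar x)/R$ and $x_0=\frac12R^2e$, so that $D=\{x:|y(x)|\leq1\}$. Define the
affine functions
\[
\varphi_k(y)=|y-2e|^2-|y-\zeta_k|^2=4-4e\tran y+2\zeta_k\tran y-|\zeta_k|^2 .
\]
The parameter is $\theta=(k,b)$, and $\Theta$ is a nonempty subset of
$\{0,\ldots,H\}\times\{0,1\}$. The disturbance is $\gamma_t=(1,\chi_t)$, where the
$\chi_t\in\{0,1\}$ are independent fair bits. The dynamics are
\[
x_{t+1}=\big(\varphi_k(y(x_t))-u_t+\sigma b\chi_t\big)e+R\,\Pi\zeta_k .
\]
This has the form \eqref{E:model}, with the constant terms in the first column of
$B_\gamma(\theta)$ and with $\|A(\theta)\|\leq5/R<1$. Take $f_X=e\tran x-1$,
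$f_U=|u|-100$ and
\[
f_{X_f}=(e\tran x-1,\ -30-e\tran x,\ |\Pi x|-R/2).
\]
On $\Xf$ we have $e\tran y\in[1.9,2.1]$ and $|y|\leq2.2$, so
$\varphi_k(y)\in[-7,-1.4]$. Hence Assumption~\ref{A:term} holds. Choose $\Lambda$ so
large that $\dist(x,\Xf)\leq\Lambda\sigma/4$ at $x=x_0$ and whenever $|y(x)|\leq3$.
Put $\Wb=400\Lambda$ and $\alpha=5\Wb/\sigma$. Note that $\eta\Wb=\Lambda\sigma/2$.

\noindent\textbf{The worst-case value.} For $|y(x)|\leq3$, the numbers
$\varphi_k(y(x))+\sigma b\chi$ lie in $[-12,20]$ and differ from one another by at
most $7$. The input
\[
v(x)=\Big(\max_{(k,b)\in\Theta}\{\varphi_k(y(x))+\sigma b\}-1\Big)_+\leq19
\]
therefore sends $x$ into $\Xf$ in one step, for every $\delta$. Consequently,
\begin{equation}\label{E:Wup}
W(x)\leq\Lambda\big(\sigma/4+v(x)^2\big)\leq\Wb,
\end{equation}
which proves \eqref{E:Wbar}.

For the plant $(k,b)$, direct substitution gives
\[
x_1=\bar x+R\zeta_k+\big(-4+4e\tran\zeta_k-|\zeta_k|^2-u_0+\sigma b\chi_0\big)e .
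\]
Suppose $|u_0|\leq30$. Then $y_1=y(x_1)$ satisfies $|y_1-\zeta_k|\leq37/R\leq r/4$.
Hence $x_1\in D$, $f_X(x_1)<0$, and $|y_1-2e|\in[\frac{23}{16},\frac{41}{16}]$. It
follows that
\[
\bar v:=\varphi_k(y_1)-1\in[1,\,5.6].
\]
For $j\neq k$ we also have
\begin{equation}\label{E:sep}
\varphi_k(y_1)-\varphi_j(y_1)=|y_1-\zeta_j|^2-|y_1-\zeta_k|^2
\geq(3r/4)^2-(r/4)^2=\sigma .
\end{equation}
The bounds on $\bar v$ show that the corrections $(0,6,0,\ldots,0)$ send $x_0$ into
$\Xf$ in two steps, with no violation, for every $\delta$. Thus
$W(x_0)\leq\Lambda(\sigma/2+36)\leq\Wb$.

\noindent\textbf{Three ways to fail.} For the plant $(k,b)$, requirement
\eqref{E:req} fails in each of the following cases.
\begin{itemize}
\item[(i)] $|u_0|>30$. Then $\Lambda u_0^2>2\Wb$.
\item[(ii)] $|u_0|\leq30$, $u_1\leq\bar v+\sigma/2$ and $b\chi_1=1$. Then
$f_X(x_2)=\bar v-u_1+\sigma\geq\sigma/2$, so $\alpha f_X(x_2)>2\Wb$.
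\item[(iii)] $|u_0|\leq30$, $u_1>\bar v+\sigma/2$ and $(k,1)\notin\Theta$. Then
$v(x_1)=\bar v$ by \eqref{E:sep}. By $\bar v\geq1$ and \eqref{E:Wup},
$\Lambda u_1^2>\Lambda(\bar v^2+\sigma)>W(x_1)+\eta\Wb$.
\end{itemize}

\noindent\textbf{The first bound.} Let $\pi=32(1-p)\leq1$. For bits
$b_1,\ldots,b_H$, consider the instance with
$\Theta=\{(0,0),(1,b_1),\ldots,(H,b_H)\}$. Give mass $1-\pi$ to $(0,0)$ and mass
$\pi/H$ to each other point. Suppose that $M\leq H/(2\pi)$, and draw the bits
independently and uniformly.

Let $E$ be the event that the index $k$ of the plant is nonzero, that no scenario has
this index, and that $\chi_0=0$. Its probability is
$\frac\pi2(1-\pi/H)^M\geq\pi/4$. Condition on all the indices, the sampled
disturbances, the controller's randomization, $\chi_0$, and the bits other than $b_k$.
On $E$, these data determine $u_0$, $x_1$ and $u_1$, while $(b_k,\chi_1)$ is still
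uniform on $\{0,1\}^2$. By (i)--(iii), the conditional probability of failure is at
least $\frac14$. So, for some fixed choice of the bits, failure with $k\neq0$ has
probability at least $\pi/16$.

For that instance, let $Y(\omega)\in[0,\pi]$ be the probability of failure with
$k\neq0$, given $\omega$. Then
\[
\pi/16\leq\mathbb{E}\,Y\leq\pi/32+\pi\,\prob^M\{Y>\pi/32\}.
\]
Since $\pi/32=1-p$, we get $\prob^M\{Y>1-p\}\geq1/32>\beta$, a contradiction.
Therefore $M>H/(64(1-p))$, and \eqref{E:H} gives the first bound.

\noindent\textbf{The second bound.} Consider first $\Theta=\{(0,0)\}$. The set
$\Omega$ of multisamples for which failure has probability at most $1-p$ has measure
at least $1-\beta>\frac12$. By (i) and (iii), for $\omega\in\Omega$ the event
\[
E'=\{\chi_0=0,\ |u_0|\leq30,\ u_1\leq\bar v+\sigma/2\}
\]
has probability at least $\frac12-\frac1{32}>\frac14$.

Now add the point $(0,1)$ with mass $\pi'=8(1-p)\leq\frac14$. In this instance
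$\Omega$ has measure at least $\frac12(1-\pi')^M$. The two plants produce the same
$x_1$ when $\chi_0=0$, so for $\omega\in\Omega$ the probability of $E'$ is the same
for both. By (ii), failure then has probability greater than $\pi'/8=1-p$. Hence
$(1-\pi')^M\leq2\beta$. Since $-\ln(1-\pi')\leq\frac54\pi'=10(1-p)$, the second bound
follows.
\end{proof}

The construction extends to any $m$ by adding inputs that do not act on the plant.
For fixed $n$, $m$ and $N\geq2$, and in the range of Theorem~\ref{T:lower}, the number
of scenarios needed for the guarantees (a)--(d) with $T\geq1$ is therefore
\[
\Theta\!\left(\frac{\eta^{-n/2}+\ln\beta^{-1}}{1-p}\right).
\]
At the fixed tolerance $\eta=160^{-2}$ the lower bound is $2^n/(128(1-p))$, so
exponential growth in $n$ cannot be avoided either. We have not determined whether the
factor $mN+n+2$ in \eqref{E:Mexp} is necessary, or whether the margin in
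Corollary~\ref{C:online} is optimal.

\end{document}
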